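# The optimal number of projections for constrained quasi-convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many projections onto a closed convex set are needed to minimize a continuously differentiable quasi-convex function over that set. We assume that the gradient has a known concave modulus of continuity $\omega$ on $\mathbb R^n$, that a solution lies within a known distance $D$ of the starting point, and that the objective may be evaluated at infeasible points. For $0<\rho\le D$, a deterministic method finds a feasible point with error at most $\rho\,\omega(\rho)$ using $O(D/\rho)$ projections. For an $L$-Lipschitz gradient and error $\varepsilon$, this is $O(\sqrt{LD^2/\varepsilon})$, the accelerated bound known for convex functions. In high dimension this order cannot be improved, even by randomized methods that know the objective. Up to logarithmic factors, the method also uses $O(D^2/\rho^2)$ function values and normals to level sets. These normals are normalized gradients wherever the gradient is nonzero.

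**Keywords:** Quasi-convex optimization, Projected gradient method, Projection complexity, Acceleration.

**Mathematics Subject Classification:** 90C26, 90C60, 65K05.

## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in C, \tag{1}$$

where the closed convex set $C\subset\mathbb R^n$ is accessible only through the orthogonal projection $P_C$. Our assumptions are the following.

**(H1)** $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and quasi-convex, i.e., its sublevel sets are convex.

**(H2)** $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for all $x,y$. Here $\omega:[0,\infty)\to[0,\infty)$ is a given continuous, concave, nondecreasing function, positive on $(0,\infty)$.

**(H3)** A point $x^0$ and a number $D>0$ are given, and (1) has a solution $x^*$ with $\|x^0-x^*\|\le D$.

We write $f^*=f(x^*)$. An *$\varepsilon$-solution* is a point $x\in C$ with $f(x)\le f^*+\varepsilon$.

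A projection often costs much more than a gradient. For this reason Bello Cruz and Lucambio Pérez [2] analyzed, for quasi-convex $f$, a method that needs one projection per iteration. We answer the question behind that choice: how few projections suffice to solve the problem?

### 1.1 Known bounds on the number of projections

Four families of methods are relevant.

a) *Projected gradient methods with Armijo search.* For quasi-convex $f$ having a minimizer on $C$, the iterates converge to a stationary point, with a search along the projection arc [15] or along the feasible direction [2]. These results do not bound the total number of projections, and the limit need not solve (1).

b) *Normalized gradient methods* [10, 6, 4]. These apply to quasi-convex $f$. After $O(D^2/\rho^2)$ projections they guarantee a value at most $\max\{f(y):\|y-x^*\|\le\rho\}$. For a Lipschitz gradient this gives $O(\varepsilon^{-1})$ projections if $\nabla f(x^*)=0$, and $O(\varepsilon^{-2})$ in general.

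c) *Accelerated methods.* For convex $f$ they use $O(\varepsilon^{-1/2})$ projections when the gradient is Lipschitz [11, 1], and $O(\varepsilon^{-2/(1+3\gamma)})$ when it is $\gamma$-Hölder [12]. Extensions such as [5] require $f(x)-f^*\le c\langle\nabla f(x),x-x^*\rangle$, which quasi-convexity does not imply.

d) *Projection-efficient methods.* For convex Lipschitz $f$, Thekumparampil, Jain, Netrapalli and Oh [14] obtain $O(\varepsilon^{-1})$ projections by evaluating $f$ outside $C$. This is the closest earlier work. Methods with a single projection [9] need an explicit constraint function, which is not available here.

To our knowledge, the bounds in (b) are the best dimension-free ones available for quasi-convex functions. For general nonconvex $f$, deterministic methods need $\Omega(\varepsilon^{-2})$ projections merely to find an $\varepsilon$-stationary point, even when $f$ is known [17].

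### 1.2 The result and the approach

We prove that, under (H1)–(H3), $O(D/\rho)$ projections suffice for a $\rho\,\omega(\rho)$-solution, where $0<\rho\le D$ (Theorem 1). The constant is absolute. In particular, it depends neither on $n$ nor on $\|\nabla f(x^*)\|$. In high dimension the order is optimal even for convex functions (Theorem 2). Thus, *measured in projections, quasi-convex minimization is no harder than convex minimization*. For a Lipschitz gradient, the bound $O(\varepsilon^{-2})$ in (b) becomes $O(\varepsilon^{-1/2})$. The number of gradients also falls, to $O(\varepsilon^{-1}\log\varepsilon^{-1})$.

Gradients enter mainly through their directions. A *normal* to $f$ at $y$ is a unit vector $\nu_f(y)$ such that $\langle\nu_f(y),y-z\rangle\ge0$ whenever $f(z)<f(y)$. A normal always exists, by separation. If $\nabla f(y)\ne0$ we take $\nabla f(y)/\|\nabla f(y)\|$, and at a global minimizer any unit vector will do. At other points with $\nabla f(y)=0$ we assume that a normal is supplied, as is usual for the methods in (b). Pseudo-convex functions have no such points.

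The difficulty is as follows. Let $S$ be a sublevel set of $f$ that meets $C$. An accelerated method finds $x\in C$ and $y\in S$ with $\|x-y\|\le\rho$ using $O(D/\rho)$ projections. But $f(x)-f(y)$ may then be of order $\rho$ rather than $\rho\,\omega(\rho)$.

We show that the smaller error holds as soon as $x-y$ also lies in a certain unknown halfspace. We then find such a pair by translating $C$ by a multiplier $v$. The multiplier is alternately updated and shortened while the accuracy is tightened geometrically, so the whole search costs only a constant times its last step.

Several ingredients are borrowed:

- gap reduction by target levels [8];
- the quadratic estimate in Lemma 1, in the manner of [12];
- the accelerated scheme of [1], with inner steps that avoid the expensive oracle, as in [7, 14];
- the charging of separation steps to a decreasing distance, as in [3];
- the update of the method of multipliers [13].

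The lower bound adapts the chain construction of [16] and is included to show sharpness. Our numerical constants are large and have not been optimized.

## 2 Preliminary materials

Put $W(r)=r\,\omega(r)$. This function increases continuously and strictly from $0$ to $\infty$.

**Lemma 1.** *Take $r>0$ and $L=\omega(r)/r$.*

*i) For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\max\{r,\|x-y\|\}$ and*

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\left(\|y-x\|^2+r^2\right).$$

*ii) $\alpha^2W(r)\le W(\alpha r)\le\alpha W(r)$ for all $\alpha\in[0,1]$.*

*Proof.* Concavity and monotonicity give $\alpha\omega(r)\le\omega(\alpha r)\le\omega(r)$ for $\alpha\in[0,1]$. This proves (ii) and shows that $\omega(s)\le L\max\{r,s\}$. Integration along the segment $[x,y]$ gives (i). □

There are a unit vector $\nu^*$ and a number $\mu\ge0$ such that $\nabla f(x^*)=\mu\nu^*$ and

$$f(x+u)\ge f^*\quad\text{whenever }x\in C\text{ and }\langle\nu^*,u\rangle\ge0. \tag{2}$$

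Indeed, let $U=\{y:f(y)<f^*\}$, an open convex set disjoint from $C$. If $\nabla f(x^*)\neq0$, normalize it. Then $\langle\nu^*,x-x^*\rangle\ge0$ on $C$ by optimality, and $\langle\nu^*,y-x^*\rangle<0$ on $U$ by quasi-convexity and openness. If $\nabla f(x^*)=0$, take a unit vector separating $U$ from $C$, or any unit vector if $U$ is empty. The algorithm does not know $\nu^*$.

Let $\Lambda=\{s\nu^*:s\ge0\}$ and $v^\perp=v-P_\Lambda(v)$, so that $\|v^\perp\|=\operatorname{dist}(v,\Lambda)$. For every $v$,

$$\langle\nu^*,v^\perp\rangle\le0,\qquad\langle v,v^\perp\rangle=\|v^\perp\|^2,\qquad\big\|v-\|v\|\nu^*\big\|\le2\|v^\perp\|. \tag{3}$$

The next fact substitutes for convexity. At nearly optimal feasible points, gradients may have very different lengths, but they all lie near the ray $\Lambda$.

**Lemma 2.** *With $r$ and $L$ as in Lemma 1, every $x\in C$ satisfies*

$$\|\nabla f(x)^\perp\|^2\le2L\,(f(x)-f^*)+L^2r^2.$$

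*Proof.* Take $u=-\nabla f(x)^\perp/L$. By (2), (3) and Lemma 1(i),

$$f^*\le f(x+u)\le f(x)-\frac{\|\nabla f(x)^\perp\|^2}{2L}+\frac{Lr^2}{2}.\qquad\square$$

Finally, for fixed $v$, the function $F(y)=\frac12\operatorname{dist}(y-v,C)^2$ is convex. Its gradient $\nabla F(y)=y-v-P_C(y-v)$ is $1$-Lipschitz. Hence, by [11, Theorem 2.1.5],

$$\tfrac12\|\nabla F(z)-\nabla F(y)\|^2\le F(z)-F(y)-\langle\nabla F(y),z-y\rangle\le\tfrac12\|z-y\|^2. \tag{4}$$

## 3 Statement of Algorithm B

The algorithm works in stages. A stage receives $\bar x\in C$ and a bound $\Delta\in(0,2W(D)]$ on $f(\bar x)-f^*$. Let $B$ be the closed ball with center $x^0$ and radius $2D$. Define $r$ by $W(r)=\Delta/1024$, and set

$$L=\frac{\omega(r)}r,\qquad R=16r,\qquad t=f(\bar x)-\frac\Delta2,\qquad S=\{y\in B:f(y)\le t\},$$

$$\kappa=2^{-13},\qquad\delta_*=2^{-20}R^2,\qquad\ell=2^{-32}R.$$

Then $\Delta=4LR^2$, and Lemma 1(ii) gives $2R^2\le D^2$.

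For $y\notin B$ put $\nu(y)=(y-x^0)/\|y-x^0\|$, and for $y\in B\setminus S$ put $\nu(y)=\nu_f(y)$. Thus

$$\langle\nu(y),y-z\rangle\ge0\qquad\text{for all }y\notin S,\ z\in S. \tag{5}$$

The first procedure imitates the projection of a point $q$ onto $S$. It does not use $P_C$. The auxiliary point $u$ is carried from one call to the next.

**Procedure Slide$(q,u)$**

Set $T=1$ and $w=0$. While $T>0$, perform the following *inner step*.

Let $h$ be the largest number in $(0,T]$ for which $a=(u+hq)/(1+h)$ satisfies $\|a-u\|\le\ell$. If $a\notin S$, put $b=a-4\ell\,\nu(a)$.

1. If $a\in S$, set $p=a$ and $u\leftarrow a$.

2. If $a\notin S$ and $b\notin S$, set $u\leftarrow u-\frac\ell2(\nu(a)+\nu(b))$.

3. If $a\notin S$ and $b\in S$, bisect $[a,b]$ to find $p\in S$ and $p'\notin S$ with
$$\|p-p'\|\le\frac{\ell D}{\|q-a\|+4\ell}.$$
Put $E=q-p-\|q-p\|\,\nu(p')$. Redefine $h$ as the largest number in $(0,T]$ with $h\|E\|\le\ell$, and set $u\leftarrow u+hE$.

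In cases 1 and 3, also set $w\leftarrow w+hp$ and $T\leftarrow T-h$. When $T=0$, return $(w,u)$.

The second procedure approximately minimizes $\frac12\|x-y+v\|^2$ over $C\times S$.

**Procedure Pair$(v,\delta)$**

Set $N=\lceil2^{10}D/\sqrt\delta\,\rceil$, $\alpha_k=k/2$, $A_k=k(k+1)/4$ and $y^0=w^0=u^0=x^0$. For $k=1,\dots,N$, compute

$$c^k=\frac{A_{k-1}y^{k-1}+\alpha_kw^{k-1}}{A_k},\qquad m^k=P_C(c^k-v)-(c^k-v),\qquad q^k=w^{k-1}+\alpha_km^k,$$

$$(w^k,u^k)=\mathrm{Slide}(q^k,u^{k-1}),\qquad y^k=\frac{A_{k-1}y^{k-1}+\alpha_kw^k}{A_k}.$$

Return $x=P_C(y^N-v)$ and $d=x-y^N$. If the total number of inner steps in this call exceeds $600D^2/\ell^2$, interrupt the whole stage.

The third procedure searches for the multiplier.

**Procedure Stage$(\bar x,\Delta)$**

1. Compute $(x,d)=\mathrm{Pair}(0,\delta_*)$ and put $e=\nu_f(x)$.

2. Call $\mathrm{Pair}(\lambda e,\lambda^2)$, where $\lambda=64\sqrt{\delta_*}=R/16$.

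3. Let $J$ be the largest integer with $(4/3)^J\delta_*\le D^2/4$. Put $\delta_j=(4/3)^{J-j}\delta_*$ and $\tilde v^0=\nabla f(x^0)/(16L)$. For $j=0,\dots,J$:

   - Set $v^j=\tilde v^j$ if $\|\tilde v^j\|\ge64\sqrt{\delta_j}$, and $v^j=64\sqrt{\delta_j}\,e$ otherwise.
   - Call $\mathrm{Pair}(v^j,\delta_j)$, and let $d^j$ be its second output.
   - If $-\langle v^j+d^j,d^j\rangle\le\frac23\delta_j$, set $\tilde v^{j+1}=v^j+d^j$. Otherwise call the step *blocked* and set $\tilde v^{j+1}=\frac34v^j$.

On completion or interruption, return the point with the least value of $f$ among $\bar x$ and the first outputs of all completed calls to Pair.

**Algorithm B**

**Initialization:** Take $\rho\in(0,D]$. Set $\Delta_0=2W(D)$ and $\bar x^0=P_C\big(x^0-\frac D{\omega(D)}\nabla f(x^0)\big)$.

**Iterative step:** If $\Delta_i\le W(\rho)$, return $\bar x^i$. Otherwise set $\bar x^{i+1}=\mathrm{Stage}(\bar x^i,\Delta_i)$ and $\Delta_{i+1}=\frac34\Delta_i$.

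## 4 Convergence analysis

Until Theorem 1 we consider one stage and assume that

$$\tfrac34\Delta<f(\bar x)-f^*\le\Delta. \tag{6}$$

Write $\varphi=(f-f^*)/L$, $g=\nabla\varphi$, $G=\|g(x^*)\|$ and $\tau=(t-f^*)/L$. Then $R^2<\tau\le2R^2$, and Lemma 1(i) becomes

$$|\varphi(y)-\varphi(x)-\langle g(x),y-x\rangle|\le\tfrac12\left(\|y-x\|^2+r^2\right). \tag{7}$$

Call $x\in C$ *good* if $\varphi(x)\le\tau+R^2$. A good point satisfies $f(x)\le f(\bar x)-\Delta/4\le f^*+\frac34\Delta$. Our aim is to show that the stage finds one.

**Lemma 3.** *Suppose that $x\in C$ is not good, that $y\in S$, and that $d=x-y$ satisfies $\|d\|\le R/4$. Then*

$$\langle\nu^*,d\rangle>0,\qquad g(x)\neq0,\qquad\|\nu_f(x)^\perp\|\le6\|d\|/R.$$

*Proof.* Put $\eta=\varphi(x)-\tau>R^2$. Lemma 2 gives $\|g(x)^\perp\|^2\le2\eta+2\tau+r^2\le7\eta$. By (7),

$$\langle g(x),d\rangle\ge\eta-\tfrac12(\|d\|^2+r^2)\ge0.9\,\eta.$$

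If $\langle\nu^*,d\rangle\le0$, then $\langle g(x),d\rangle\le\|g(x)^\perp\|\,\|d\|\le\sqrt7\,\eta/4<0.9\,\eta$, a contradiction. Moreover $\|g(x)\|\,\|d\|\ge0.9\,\eta$. Hence $g(x)\ne0$ and

$$\frac{\|g(x)^\perp\|}{\|g(x)\|}\le\frac{\sqrt{7\eta}\,\|d\|}{0.9\,\eta}\le\frac{6\|d\|}R.\qquad\square$$

The set $K=C-S$ is convex and contains $0$. It is closed because $S$ is compact. Applying (7) at $x^*$ gives

$$\|\xi\|\le D\ \text{ and }\ \tfrac12\|\xi\|^2-G\langle\nu^*,\xi\rangle\le\tfrac12R^2\quad\Longrightarrow\quad x^*-\xi\in S,\ \text{ and so }\xi\in K. \tag{8}$$

The hypothesis of (8) holds for every $\xi$ in the half-ball

$$H=\{\xi:\|\xi\|\le R,\ \langle\nu^*,\xi\rangle\ge0\}.$$

It also holds for $\xi=-s_0\nu^*$, where

$$s_0=\frac{R^2}{2(G+R)}. \tag{9}$$

Define

$$Q_v(\xi)=-\langle v,\xi\rangle-\tfrac12\|\xi\|^2,\qquad\psi(v)=\max_{\xi\in K}Q_v(\xi).$$

**Lemma 4.**

*i) $0\le\psi(v)\le\frac12\|v\|^2$. Also $\psi(\alpha v)\le\alpha\psi(v)$ for $0\le\alpha\le1$, and $\psi(\alpha v)\le\alpha^2\psi(v)$ for $\alpha\ge1$.*

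*ii) If $\psi(v)\le\delta$, then $\|v^\perp\|\le\max\{\sqrt{2\delta},\,2\delta/R\}$.*

*iii) If $\psi(v)\le\delta$, $d\in K$ and $Q_v(d)\ge\psi(v)-\kappa\delta$, then*

$$\|d\|\le\tfrac32\sqrt\delta\qquad\text{and}\qquad\psi(v+d)\le-\langle v+d,d\rangle+\delta/12.$$

*Proof.* i) The first claim follows from $0\in K$ and $Q_v(\xi)=\frac12\|v\|^2-\frac12\|\xi+v\|^2$. The second holds because $\psi$ is convex and $\psi(0)=0$. For the third, note that $Q_{\alpha v}(\xi)=\alpha^2Q_v(\xi/\alpha)$ and $\xi/\alpha\in K$.

ii) Assume $v^\perp\neq0$ and take $\xi=-\min\{1,R/\|v^\perp\|\}\,v^\perp\in H$. By (3),

$$\delta\ge Q_v(\xi)\ge\tfrac12\|v^\perp\|\min\{\|v^\perp\|,R\}.$$

iii) Let $\hat\xi$ maximize $Q_v$ on $K$. Strong concavity gives

$$Q_v(\xi)\le\psi(v)-\tfrac12\|\xi-\hat\xi\|^2\qquad(\xi\in K).$$

Taking $\xi=0$ and $\xi=d$ yields $\|\hat\xi\|\le\sqrt{2\delta}$ and $\|d-\hat\xi\|\le\sqrt\delta/64$. This bounds $\|d\|$. For $\xi\in K$, the same inequality gives

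$$Q_{v+d}(\xi)=Q_v(\xi)-\langle d,\xi\rangle\le\psi(v)-\langle d,\hat\xi\rangle+\tfrac12\|d\|^2\le-\langle v+d,d\rangle+\kappa\delta+\langle d,d-\hat\xi\rangle.$$

The last two terms sum to at most $(\kappa+3/128)\delta<\delta/12$. □

We now analyze the two inner procedures.

**Lemma 5.** *Suppose that $z$ satisfies*

$$\langle\nu(y),y-z\rangle\ge6\ell\,\|\nu(y)-\nu^*\|\qquad\text{for all }y\notin S. \tag{10}$$

*Then $\mathrm{Slide}(q,u)$ ends after a finite number $I$ of inner steps. Its output $(w,u^+)$ satisfies $w\in S$ and, for every $w'\in B$,*

$$\langle w-q,w-z\rangle\le\tfrac12\|u-z\|^2-\tfrac12\|u^+-z\|^2-\tfrac12(I-1)\ell^2+12\ell\,\|(q-w')^\perp\|+49\ell D.$$

*Proof.* Consider an inner step that moves $u$ to $u'$, and put $\Theta=\frac12\|u-z\|^2-\frac12\|u'-z\|^2$.

*Case 1.* Here $u-p=h(p-q)$ and $u'=p$. Therefore

$$h\langle p-q,p-z\rangle=\Theta-\tfrac12\|u'-u\|^2.$$

Unless this is the last step, $\|u'-u\|=\ell$.

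*Case 2.* Put $c=\langle\nu(a),\nu(b)\rangle$, so that $\|\nu(a)-\nu(b)\|\ge1-c$. Apply (10) at $a$ and at $b$, and use $a-b=4\ell\nu(a)$. We get

$$\langle\nu(a)+\nu(b),a-z\rangle\ge6\ell\|\nu(a)-\nu(b)\|+4\ell c\ge4\ell.$$

Since $\|a-u\|\le\ell$, it follows that $\langle\nu(a)+\nu(b),u-z\rangle\ge2\ell$. Hence $\Theta\ge\ell^2-\frac12\ell^2=\frac12\ell^2$.

*Case 3.* Write $\nu=\nu(p')$, so that $p-q=-E-\|q-p\|\nu$. Since $h\|E\|\le\ell$ and $\|p-u\|\le5\ell$,

$$-h\langle E,p-z\rangle=\Theta+\tfrac12h^2\|E\|^2-h\langle E,p-u\rangle\le\Theta+\tfrac{11}2\ell h\|E\|.$$

The bisection tolerance gives $\|q-p\|\,\|p-p'\|\le\ell D$. So (10) at $p'$ and (3) yield

$$\|q-p\|\langle\nu,p-z\rangle\ge6\ell\|q-p\|\,\|\nu-\nu^*\|-\ell D\ge6\ell\left(\|E\|-2\|(q-p)^\perp\|\right)-\ell D.$$

Also $\|(q-p)^\perp\|\le\|(q-w')^\perp\|+4D$, because $p,w'\in B$. Combining these bounds,

$$h\langle p-q,p-z\rangle\le\Theta-\tfrac12\ell h\|E\|+h\left(12\ell\|(q-w')^\perp\|+49\ell D\right).$$

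Unless this is the last step, $h\|E\|=\ell$.

Now sum over the steps. The weights $h$ of cases 1 and 3 total at most $1$, and $\langle p-q,p-z\rangle$ is bounded on $S$. Every step except the last contributes $-\ell^2/2$, so the procedure ends. The weights then total $1$, and $w=\sum hp\in S$. Convexity of $p\mapsto\langle p-q,p-z\rangle$ gives the result. □

**Lemma 6.** *Suppose that $\delta_*\le\delta\le D^2$ and $\psi(v)\le\delta$. Then $\mathrm{Pair}(v,\delta)$ does not interrupt the stage. Its output satisfies $x\in C$, $x-d\in S$ and*

$$Q_v(d)\ge\psi(v)-\kappa\delta.$$

*Proof.* Let $F$ be as in (4), and put $d(y)=P_C(y-v)-y$. Then

$$F(y)=\tfrac12\|v\|^2-Q_v(d(y)),\qquad\min_SF=\tfrac12\|v\|^2-\psi(v).$$

Let $\hat y$ minimize $F$ on $S$, and set $z=(1-\frac\kappa2)\hat y+\frac\kappa2x^*\in S$. Since $F(x^*)\le\frac12\|v\|^2$, convexity gives

$$F(z)\le\min_SF+\tfrac12\kappa\delta. \tag{11}$$

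By (8) and convexity, $z-\frac\kappa2H\subset S$. Fix $y\notin S$. If $\nu(y)^\perp\ne0$, apply (5) to the point $z+\frac{\kappa R}2\nu(y)^\perp/\|\nu(y)^\perp\|\in S$. Otherwise apply it to $z$. In both cases, using (3),

$$\langle\nu(y),y-z\rangle\ge\tfrac{\kappa R}2\|\nu(y)^\perp\|\ge\tfrac{\kappa R}4\|\nu(y)-\nu^*\|.$$

As $\kappa R/4\ge6\ell$, the point $z$ satisfies (10).

Put $m=-\nabla F(z)=v+d(z)$. By (11), Lemma 4(iii) applies to $d(z)$. Together with Lemma 4(ii) and $\sqrt\delta\le2^{10}\delta/R$, it gives

$$\|m^\perp\|\le\|v^\perp\|+\|d(z)\|\le3\cdot2^{10}\,\delta/R. \tag{12}$$

Consider the procedure run without its interruption rule. We have $m^k=-\nabla F(c^k)$, $y^k-c^k=\frac{\alpha_k}{A_k}(w^k-w^{k-1})$ and $\alpha_k^2\le A_k$. Use the upper bound in (4) at $y^k$, and the lower bound at $y^{k-1}$ and at $z$, all based at $c^k$. This gives

$$A_kF(y^k)\le A_{k-1}F(y^{k-1})+\alpha_kF(z)-\tfrac{\alpha_k}2\|m^k-m\|^2-\alpha_k\langle m^k,w^k-z\rangle+\tfrac12\|w^k-w^{k-1}\|^2.$$

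By the definition of $q^k$, the last two terms sum to

$$\langle w^k-q^k,w^k-z\rangle+\tfrac12\|w^{k-1}-z\|^2-\tfrac12\|w^k-z\|^2.$$

Define

$$\Psi_k=A_k\left(F(y^k)-F(z)\right)+\tfrac12\|w^k-z\|^2+\tfrac12\|u^k-z\|^2,$$

and let $I_k$ be the number of inner steps in iteration $k$. Lemma 5 with $w'=w^{k-1}$ gives

$$\Psi_k\le\Psi_{k-1}-\tfrac12(I_k-1)\ell^2+49\ell D+\alpha_k\left(12\ell\|(m^k)^\perp\|-\tfrac12\|m^k-m\|^2\right).$$

Since $\|(m^k)^\perp\|\le\|m^\perp\|+\|m^k-m\|$, the last bracket is at most $12\ell\|m^\perp\|+72\ell^2$. By (12), this is at most $\kappa\delta/8$.

We have $\Psi_0\le4D^2$ and $N\le2^{11}D/\sqrt\delta\le2^{-11}D/\ell$. Summation therefore yields

$$A_N\left(F(y^N)-F(z)\right)+\tfrac12\ell^2\sum_{k=1}^N(I_k-1)\le5D^2+\tfrac18A_N\kappa\delta. \tag{13}$$

Moreover $2^{18}D^2\le A_N\delta\le2^{21}D^2$. Thus (13) gives $F(y^N)-F(z)\le\kappa\delta/2$. Together with (11), this is the asserted bound on $Q_v(d)$.

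Finally, $y^N\in S$, so $F(y^N)-F(z)\ge-\kappa\delta/2$ by (11). Hence (13) also gives

$$\sum_kI_k\le N+\frac{2(5+256)D^2}{\ell^2}\le\frac{600D^2}{\ell^2}.\qquad\square$$

The next lemma is the key to the multiplier search. A blocked step either solves the stage, or shows that $K$ extends far enough in the direction $-\nu^*$ for the current length of the multiplier.

**Lemma 7.** *Suppose that $x\in C$, $y\in S$ and $d=x-y$, and that*

$$\psi(v)\le\delta\le D^2/4,\qquad\|v\|\ge64\sqrt\delta,\qquad-\langle v+d,d\rangle>\tfrac23\delta.$$

*i) If $\delta\le R^2/16$, then $x$ is good.*

*ii) If $\delta>R^2/16$, there is $s>0$ with $-s\nu^*\in K$ and $s\|v\|\ge2^{-10}R^2$.*

*Proof.* From $\delta\ge Q_v(d)=-\langle v+d,d\rangle+\frac12\|d\|^2$ we get $\|d\|^2<\frac23\delta$. Also

$$Q_v(2d)=-2\langle v+d,d\rangle>\tfrac43\delta. \tag{14}$$

i) Here $\|d\|\le R/4$. By (14), $2d\notin K$, so $2d\notin H$. Therefore $\langle\nu^*,d\rangle<0$, and $x$ is good by Lemma 3.

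ii) Here $\|v\|\ge16R$. If $G\le12\|v\|$, then $s_0\|v\|\ge R^2/26$ by (9), and we take $s=s_0$.

Assume now that $G>12\|v\|$. Put

$$\beta=\frac\delta{4\|v\|}\le\frac{\sqrt\delta}{256},\qquad\xi=2d+\beta\nu^*.$$

By (14),

$$Q_v(\xi)\ge Q_v(2d)-\beta\|v\|-2\beta\|d\|-\tfrac12\beta^2>\left(\tfrac43-\tfrac14-\tfrac1{128}-2^{-17}\right)\delta>\delta.$$

Thus $\xi\notin K$. Since $\|\xi\|^2\le3\delta\le D^2$, (8) forces

$$\langle\nu^*,\xi\rangle<\frac{3\delta}{2G}<\frac\beta2,\qquad\text{that is,}\qquad\langle\nu^*,d\rangle<-\frac\beta4.$$

Now put $\xi'=-d-\frac\beta8\nu^*$. Then

$$\|\xi'\|^2=\|d\|^2+\tfrac\beta4\langle\nu^*,d\rangle+\tfrac{\beta^2}{64}\le\|d\|^2<\tfrac23\delta,$$

$$G\langle\nu^*,\xi'\rangle>\tfrac18G\beta>\tfrac38\delta>\tfrac12\|\xi'\|^2.$$

So $\xi'\in K$ by (8). By convexity, $\frac12(d+\xi')=-\frac\beta{16}\nu^*\in K$. With $s=\beta/16$ we have $s\|v\|=\delta/64>2^{-10}R^2$. □

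**Proposition 1.** *Under (6), the stage is not interrupted and finds a good point.*

*Proof.* Lemma 6 applies to the first two calls to Pair, by Lemma 4(i). Suppose that the stage finds no good point.

*First: the direction $e$.* The first call has $v=0$, so its output satisfies $\frac12\|d\|^2\le\kappa\delta_*$, that is, $\|d\|\le2^{-16}R$. Lemma 3 gives $\|e^\perp\|\le2^{-6}$.

The output $d$ of the second call satisfies $\|d\|\le\frac32\lambda<R/4$. Hence $\langle\nu^*,d\rangle>0$ by Lemma 3, and

$$Q_{\lambda e}(d)\le\lambda\|e^\perp\|\,\|d\|-\tfrac12\|d\|^2\le2^{-13}\lambda^2.$$

By Lemma 6, $\psi(\lambda e)\le2^{-12}\lambda^2=\delta_*$. Lemma 4(i) then gives

$$\psi\big(64\sqrt\delta\,e\big)\le\delta\qquad\text{for all }\delta\ge\delta_*. \tag{15}$$

*Second: $\psi(v^j)\le\delta_j$ for all $j$.* Take $\xi=x-y$ with $x\in C$ and $y\in S$. We have $\varphi(y)-\varphi(x)\le\tau\le D^2$ and $\|g(y)-g(x^0)\|\le2D$. So (7) gives

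$$-\langle g(x^0),\xi\rangle\le D^2+\tfrac12(\|\xi\|^2+r^2)+2D\|\xi\|\le3D^2+\tfrac32\|\xi\|^2.$$

Since $\tilde v^0=g(x^0)/16$, it follows that $\psi(\tilde v^0)\le3D^2/16\le\delta_0$.

If $\psi(\tilde v^j)\le\delta_j$, then $\psi(v^j)\le\delta_j$ by (15), so Lemma 6 applies to step $j$. We then obtain $\psi(\tilde v^{j+1})\le\frac34\delta_j$, from Lemma 4(i) if the step is blocked and from Lemma 4(iii) otherwise. This proves the claim by induction. In particular, there is no interruption, and $\|d^j\|\le\frac32\sqrt{\delta_j}$ for all $j$.

*Third: the last multiplier is not too short.* Let $i$ be the index of the last blocked step, or $i=0$ if no step is blocked. We claim that there is $s>0$ with

$$-s\nu^*\in K,\qquad s\|v^i\|\ge2^{-10}R^2. \tag{16}$$

If step $i$ is blocked, this follows from Lemma 7, since no good point is found. Otherwise $i=0$. We have $\|v^0\|\ge\|g(x^0)\|/16$ and $\|v^0\|\ge64\sqrt{\delta_0}\ge2D$. Hence

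$$G+R\le\|g(x^0)\|+2D\le17\|v^0\|,$$

and $s=s_0$ satisfies (16).

No step after $i$ is blocked, and passing from $\tilde v^j$ to $v^j$ never decreases the norm. Therefore

$$\|v^J\|\ge\tfrac34\|v^i\|-\tfrac32\sum_{j\ge i}\sqrt{\delta_j}\ge\tfrac34\|v^i\|-12\sqrt{\delta_i}\ge\tfrac12\|v^i\|.$$

Thus $s\|v^J\|\ge2^{-11}R^2>2\delta_*$. Since $K$ is convex and contains $0$, we may decrease $s$ so that $s\|v^J\|=2\delta_*$.

*Fourth: the contradiction.* We have $\delta_J=\delta_*$ and $\|v^J\|\ge64\sqrt{\delta_*}$, so $s\le\sqrt{\delta_*}/32$. By Lemma 4(ii), $\|(v^J)^\perp\|\le\sqrt{2\delta_*}$, which implies $\langle v^J,\nu^*\rangle\ge0.9\|v^J\|$. Consequently

$$\delta_*\ge\psi(v^J)\ge Q_{v^J}(-s\nu^*)\ge1.8\,\delta_*-2^{-11}\delta_*>\delta_*,$$

which is impossible. □

We can now state the main result.

**Theorem 1.** *Assume (H1)–(H3). Take $\rho\in(0,D]$ and put $\Gamma=D/\rho$. Algorithm B returns a point $x\in C$ with*

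$$f(x)-f^*\le\rho\,\omega(\rho).$$

*Besides the gradient $\nabla f(x^0)$, it uses*

*i) $O(\Gamma)$ projections onto $C$;*

*ii) $O(\Gamma^2\log2\Gamma)$ normals to $f$;*

*iii) $O\big(\Gamma^2\log(2\Gamma)\,\log(2\Gamma+\|\nabla f(x^0)\|/\omega(D))\big)$ values of $f$.*

*All implied constants are absolute.*

*Proof.* Put $L_0=\omega(D)/D$. The point $\bar x^0$ minimizes $\langle\nabla f(x^0),x-x^0\rangle+\frac{L_0}2\|x-x^0\|^2$ over $C$. Compare it with $x^*$, and use Lemma 1(i) twice with $r=D$. This gives $f(\bar x^0)-f^*\le2L_0D^2=\Delta_0$.

Suppose that $f(\bar x^i)-f^*\le\Delta_i$. If this gap is at most $\frac34\Delta_i$, it remains so, because a stage never returns a worse point. Otherwise (6) holds and Proposition 1 applies. Thus $f(\bar x^i)-f^*\le\Delta_i$ for all $i$, which proves the error bound.

The following counts hold whether or not (6) does. A call to Pair uses $O(D/\sqrt\delta)$ projections. Since the $\delta_j$ decrease geometrically to $\delta_*$, a stage uses $O(D/r)$ projections. It makes $O(\log(2D/r))$ calls, each with $O(D^2/r^2)$ inner steps by the interruption rule. An inner step uses at most two normals, two values of $f$ and one bisection.

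Let $r_i$ be the value of $r$ in stage $i$. Lemma 1(ii) gives $r_{i+1}\le\frac{\sqrt3}2r_i$. In every executed stage $W(r_i)>W(\rho)/1024$, so $r_i>\rho/1024$. Summing geometric series proves (i) and (ii).

It remains to bound the cost of a bisection, which is $O(\log(2+\|q-a\|/D))$ values of $f$. In case 3 of Slide we have $b\in B$, so

$$\|q^k-a\|\le\alpha_k\|m^k\|+4D+4\ell.$$

Every $y\in B$ satisfies $\operatorname{dist}(y-v,C)\le\|v\|+3D$. This bounds both $\|m^k\|$ and $\|v+d\|$. Hence all multipliers of a stage satisfy

$$\|v\|\le\|\nabla f(x^0)\|/L+(32+3J)D.$$

Since $L\ge\omega(D)/D$, the ratio $\|q-a\|/D$ is bounded by a fixed polynomial in $\Gamma$ and $\|\nabla f(x^0)\|/\omega(D)$. This proves (iii). □

**Corollary 1.** *Assume (H1)–(H3) with $\omega(s)=Ms^\gamma$, where $\gamma\in[0,1]$, and let $0<\varepsilon\le MD^{1+\gamma}$. Then Algorithm B finds an $\varepsilon$-solution with*

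$$O\Big(D\,(M/\varepsilon)^{1/(1+\gamma)}\Big)$$

*projections. If $f$ is pseudo-convex, it needs only values and gradients of $f$. If in addition $\gamma=1$, it uses $O\big(\sqrt{MD^2/\varepsilon}\big)$ projections and $O\big((MD^2/\varepsilon)\log(2MD^2/\varepsilon)\big)$ gradients.*

*Proof.* Take $\rho=(\varepsilon/M)^{1/(1+\gamma)}$ in Theorem 1. For pseudo-convex $f$, every zero of $\nabla f$ is a global minimizer, so each normal costs one gradient. □

## 5 Optimality of the number of projections

In this section a method may use $f$ without restriction and may be randomized. It learns about $C$ only by requesting projections of points of its choice.

**Theorem 2.** *Fix $\omega$, $D$ and $\rho>0$, and let $N\ge0$ be an integer with $N+1\le D/(12\rho)$. There exist a dimension $n$, a convex function $f$ satisfying (H1) and (H2), and a distribution of compact convex sets $C$ satisfying (H3) with $x^0=0$, with the following property. Every method that makes at most $N$ projections fails to return a $\rho\,\omega(\rho)$-solution with probability at least $3/4$.*

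*Proof.* Put $m=N+1$, $p=m+1024m^5$ and $n=2p$. Write $x=(x',x'')\in\mathbb R^p\times\mathbb R^p$. Define

$$f(x)=\frac{\omega(\rho)}\rho\,h(\|x''\|),\qquad h(s)=\begin{cases}s^2/2,&s\le\rho/2,\\ \rho s/2-\rho^2/8,&s>\rho/2.\end{cases}$$

This function is convex and continuously differentiable, and

$$\|\nabla f(x)-\nabla f(y)\|\le\frac{\omega(\rho)}\rho\min\{\|x-y\|,\rho\}\le\omega(\|x-y\|).$$

Let $u_1,\dots,u_m$ and $w_1,\dots,w_m$ be independent, uniformly distributed orthonormal frames in $\mathbb R^p\times\{0\}$ and $\{0\}\times\mathbb R^p$, respectively. Put

$$e_{2i-1}=\frac{u_i+w_i}{\sqrt2},\quad e_{2i}=\frac{u_i-w_i}{\sqrt2},\quad a=\frac D{\sqrt{2m}},\quad\eta=\frac a{2m},\quad\theta=\frac\eta{4D}.$$

For $k=1,\dots,m$ define

$$C_k=\{x:\ \|x\|\le D,\ \ \langle e_1,x\rangle\ge a,\ \ \langle e_{2i}-e_{2i+1},x\rangle\le\eta\ \text{ for }1\le i<k\},$$

and let $C=C_m$. The point $x^*=a\sum_{j=1}^{2m}e_j$ belongs to $C$, has norm $D$, and satisfies $f(x^*)=0$. So (H3) holds and $f^*=0$.

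Fix the random choices of the method, and regard its output as an $m$-th query. Consider an auxiliary run in which the $k$-th query $q^k$ receives the answer $z^k=P_{C_k}(q^k)$. Then $q^k$ depends only on the $u_i,w_i$ with $i<k$. Let $\bar q^k$ be its component orthogonal to these vectors. Conditionally on them, $\mathbb E\langle e_j,\bar q^k\rangle^2\le\|\bar q^k\|^2/(p-m)$ for $j\ge2k-1$. By Markov's inequality, with probability at least $1-2m^2/(\theta^2(p-m))=3/4$,

$$|\langle e_j,\bar q^k\rangle|\le\theta\|\bar q^k\|\qquad\text{for all }k\le m\text{ and }2k-1\le j\le2m. \tag{17}$$

Assume (17), and let $\Pi$ be the projection onto the orthogonal complement of $e_1,\dots,e_{2k-1}$. Only the norm constraint of $C_k$ involves $\Pi x$. Hence $\Pi z^k=\alpha\Pi q^k$ for some $\alpha\in[0,1]$. By (17), $\|\Pi q^k\|\ge\frac12\|\bar q^k\|$. So for $j\ge2k$,

$$|\langle e_j,z^k\rangle|\le\alpha\theta\|\bar q^k\|\le2\theta\|\Pi z^k\|\le\eta/2. \tag{18}$$

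Thus $z^k\in C\subset C_k$, which implies $z^k=P_C(q^k)$. The auxiliary run is therefore the true run.

If the output $x=q^m$ is feasible, then $x=z^m$. The constraints of $C$ and (18) give

$$\sqrt2\sum_{i=1}^m\langle w_i,x\rangle=\sum_{i=1}^m\langle e_{2i-1}-e_{2i},x\rangle\ge a-m\eta=\frac a2.$$

By the Cauchy–Schwarz inequality, $\|x''\|\ge D/(4m)\ge3\rho$. Hence $f(x)-f^*\ge\frac{11}8\rho\,\omega(\rho)$. □

The point $P_C(0)$ is feasible and lies within distance $D$ of $x^*$. Supplying it as a feasible starting point therefore changes this lower bound by at most one projection.

**Corollary 2.** *Let $0<\rho\le D/12$. In the worst case over all dimensions and all problems satisfying (H1)–(H3), the number of projections needed to find a $\rho\,\omega(\rho)$-solution is $\Theta(D/\rho)$. The order is the same for deterministic methods and for randomized methods with success probability at least $1/2$. It does not change if $f$ is required to be convex.*

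*Proof.* Combine Theorems 1 and 2. □
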